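\documentclass[3p,11pt]{elsarticle}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newproof{proof}{Proof}
\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}

\newcommand{\mI}{\mathcal{I}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mLP}{\mathcal{L}_\Phi}
\newcommand{\mLPp}{\mathcal{L}_\Phi^0}
\newcommand{\IN}{\mathit{IN}}
\newcommand{\atleast}[3]{{\geq}#1\,#2.#3}
\newcommand{\myend}{\mbox{}\hfill{\small$\Box$}}

\journal{arXiv}

\begin{document}
\sloppy

\begin{frontmatter}

\title{Minimizing interpretations in G\"odel fuzzy description logics with counting: a sharp approximation threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under the G\"odel semantics, a finite fuzzy interpretation can be minimized with respect to its concept assertions by a greedy algorithm that treats the role degrees from the highest to the lowest. We ask what remains of this when the logic has qualified number restrictions. Minimization stays polynomial if inverse roles are absent or nominals are present. With inverse roles and without nominals, its difficulty is governed by the number $\ell$ of distinct nonzero role degrees. We give a polynomial-time greedy algorithm whose output is at most $\ell$ times as large as a minimal one, and we prove that, for every fixed $\ell\geq2$ and $\varepsilon>0$, the ratio $\ell-\varepsilon$ cannot be achieved in polynomial time unless $\mathrm{P}=\mathrm{NP}$. In particular, the problem is polynomial for crisp interpretations and NP-complete for three truth values. We also give an exact algorithm that takes time $n^{2k}$, up to a polynomial factor, for $n$ individuals and $k$ individual names. Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(k)$. In both lower bounds, there is one role name, while the concept names and individual names are part of the input.
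\end{abstract}

\end{frontmatter}

\section{Introduction}

Replacing a structure by a smallest one with the same observable behavior is a standard task for automata, transition systems and Kripke models. In fuzzy description logics (FDLs), the structures are fuzzy interpretations, such as weighted social networks. A natural choice of observations is the degrees to which the named individuals belong to concepts.

Nguyen~\cite{Ng25} solved this minimization problem under the G\"odel semantics for FDLs up to $f\!\mathcal{ALC}_{reg}$ with inverse roles and nominals. His algorithm does not form a quotient. It grows the result from the named individuals, lowers a threshold through the role degrees, and adds an individual only when it has to. An individual reached at a low degree only needs to be described up to that degree. Moreover, saving individuals at a high degree never causes a loss at a lower one.

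This work asks whether the last property survives when concepts can count successors and, if it does not, how large the unavoidable loss is. Counting is provided by qualified number restrictions, as in ``has at least two close collaborators who are experts''.

\subsection{Motivating example}\label{sec:example}

Let $\mI$ have the domain $\{u_1,u_2,u_3,h\}$, with $a^\mI=u_1$. Its nonzero role instances are $r^\mI(u_i,u_j)=1$ for $i\neq j$ and $r^\mI(h,u_i)=0.5$ for all $i$. Suppose that the logic has inverse roles and qualified number restrictions, but no nominals.

Along edges of degree~1, one reaches from $a$ only individuals with two successors and two predecessors of degree~1. Two individuals suffice for this, if all four pairs of them are edges. So, at degree~1, one of the three individuals can be saved.

At degree $0.5$, each individual resembling $h$ has three successors resembling $u_1$, and each of the latter has one predecessor resembling $h$. Keeping a single copy of $h$ therefore requires a third individual resembling $u_1$. This individual needs two successors of its own kind. The first two individuals already have all their predecessors of that kind, so only a loop is available. We are forced to use two copies of $h$, and hence eight individuals in total. Saving one individual at degree~1 has doubled the domain.

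\subsection{Our contributions}

Let $\mI$ be a fuzzy interpretation with $n$ individuals and $k$ individual names, whose concept assertions are to be preserved up to a degree $\gamma\in(0,1]$. Let $\ell$ be the number of its distinct nonzero role degrees after truncation at $\gamma$. We add qualified number restrictions, with arbitrary numbers, to each of the logics of~\cite{Ng25}.

If inverse roles are absent or nominals are present, a minimal reduction can be computed in polynomial time (Theorem~\ref{thm:easy}). Our main results concern the remaining case, with inverse roles and without nominals.
\begin{itemize}
\item A greedy algorithm achieves the approximation ratio $\ell$ in polynomial time (Theorem~\ref{thm:greedy}). For every fixed $\ell\geq2$, achieving any smaller constant ratio is NP-hard (Theorem~\ref{thm:gap}).
\item A minimal reduction can be computed in time $n^{2k}$ times a polynomial (Theorem~\ref{thm:exact}). Already for $\ell=2$, the problem is W[1]-hard with the parameter $k$, and the Exponential Time Hypothesis (ETH) excludes an exponent $o(k)$ (Theorem~\ref{thm:clique}).
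\end{itemize}
The lower bounds hold for $\gamma=1$ and one role name, with the concept names and individual names being part of the input. Thus, the loss seen in the example can be repeated at every further degree, and in the worst case no polynomial-time algorithm avoids it, unless $\mathrm{P}=\mathrm{NP}$.

\subsection{Structure of the work}

Section~\ref{sec:prel} defines the logics and the problem. Section~\ref{sec:schemes} translates the problem into one about nested graphs with prescribed degrees. Section~\ref{sec:alg} contains the algorithms and Section~\ref{sec:hard} the lower bounds. Related work and conclusions follow in Sections~\ref{sec:related} and~\ref{sec:conc}.

\section{Preliminaries}\label{sec:prel}

The logics are taken from~\cite{FSS20} and the minimization problem from~\cite{Ng25}.

\subsection{Fuzzy description logics with counting}

Throughout, $\{Q\}\subseteq\Phi\subseteq\{I,O,Q\}$, where the three letters stand for inverse roles, nominals and qualified number restrictions. A signature has finitely many concept names and role names, and a finite non-empty set $\IN$ of individual names. The {\em basic roles} are the role names $r$ and, if $I\in\Phi$, their inverses $r^{-1}$. The {\em atoms} are the concept names and, if $O\in\Phi$, the nominals $\{a\}$ with $a\in\IN$.

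Concepts of $\mLPp$ are built from atoms and constants in $[0,1]$ by $C\sqcap C'$, $C\to C'$ and $\atleast{j}{R}{C}$, where $j\geq1$ and $R$ is basic. The language $\mLP$ also has $C\sqcup C'$, $\exists R.C$ and $\forall R.C$. In the last two, $R$ may be built from basic roles and tests $C?$ by $\sqcup$, $\circ$ and ${}^*$. The restriction ${<}j\,R.C$ abbreviates $(\atleast{j}{R}{C})\to0$.

A {\em fuzzy interpretation} $\mI$ has a domain $\Delta^\mI$, always finite in this work. It interprets individual names by elements, concept names by maps $\Delta^\mI\to[0,1]$, and role names by maps $\Delta^\mI\times\Delta^\mI\to[0,1]$. Inputs of algorithms have rational values. The connectives $\sqcap$, $\sqcup$ and $\to$ are read as $\min$, $\max$ and $\Rightarrow$, where $(p\Rightarrow q)$ is 1 if $p\leq q$ and is $q$ otherwise. The nominal $\{a\}$ has the value 1 at $a^\mI$ and 0 elsewhere. Furthermore,
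\[
(\exists R.C)^\mI(x)=\max_y\min(R^\mI(x,y),C^\mI(y)),\qquad
(\forall R.C)^\mI(x)=\min_y\,(R^\mI(x,y)\Rightarrow C^\mI(y)).
\]
The value $(\atleast{j}{R}{C})^\mI(x)$ is the $j$-th largest of the values $\min(R^\mI(x,y),C^\mI(y))$ for $y\in\Delta^\mI$, counted with multiplicity, and is 0 if $j>|\Delta^\mI|$. The role constructors denote converse, pointwise maximum, max-min composition and reflexive-transitive closure. The test $C?$ has the value $C^\mI(x)$ at $(x,x)$ and 0 off the diagonal.

\begin{lemma}\label{lem:elim}
For any $\mI$ and $\mJ$, every concept of $\mLP$ agrees in both $\mI$ and $\mJ$ with a single concept of $\mLPp$.
\end{lemma}

\begin{proof}
Replace $C\sqcup C'$ by $((C\to C')\to C')\sqcap((C'\to C)\to C)$. Replace $\forall R.C$ by the conjunction of the concepts $(\exists R.(C\to d))\to d$, where $d$ ranges over the values of $C$ in $\mI$ and $\mJ$. This is correct because $((p\Rightarrow d)\Rightarrow d)\geq p$, with equality for $d=p$. Unfold $\exists R.C$ along the structure of $R$, replacing a star by the union of the powers below $\max(|\Delta^\mI|,|\Delta^\mJ|)$. For basic $R$, replace $\exists R.C$ by $\atleast{1}{R}{C}$. \myend
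\end{proof}

\subsection{Types and reductions}

Let $d\in(0,1]$. The {\em $d$-type} of $x\in\Delta^\mI$ is the map $C\mapsto\min(d,C^\mI(x))$ on the concepts of $\mLPp$. We call $y$ an {\em $(R,d)$-successor} of $x$ if $R^\mI(x,y)\geq d$. An individual is {\em $d$-reachable} if it is reached from some $a^\mI$ by passing zero or more times to an $(R,d)$-successor, with $R$ basic.

We call $\mJ$ a {\em $\gamma$-reduction} of $\mI$ if $a^\mI$ and $a^\mJ$ have the same $\gamma$-type for all $a\in\IN$. Its {\em size} is $|\Delta^\mJ|$, and it is {\em minimal} if no $\gamma$-reduction is smaller. The equality $\min(\gamma,p)=\min(\gamma,q)$ holds iff $\gamma\leq\min(p\Rightarrow q,q\Rightarrow p)$. Hence, this is preservation of concept assertions up to degree $\gamma$ in the sense of~\cite{Ng25}. By Lemma~\ref{lem:elim}, all languages between $\mLPp$ and $\mLP$ give the same notion.

Given $\mI$ and $\gamma$, let $d_1>\dots>d_\ell$ be the nonzero numbers of the form $\min(\gamma,r^\mI(x,y))$, and let $d_0=\gamma$. Note that $d_0=d_1$ is possible. We assume $\ell\geq1$, since otherwise it suffices to keep one named individual of each $\gamma$-type. We write $n=|\Delta^\mI|$ and $k=|\IN|$.

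The next two lemmas are threshold versions of the Hennessy--Milner and invariance properties of fuzzy bisimulations (cf.~\cite{FSS20}).

\begin{lemma}\label{lem:count}
If $x\in\Delta^\mI$ and $x'\in\Delta^\mJ$ have the same $d$-type, then, for every basic role $R$ and every $d$-type $Y$, they have equally many $(R,d)$-successors of type $Y$.
\end{lemma}

\begin{proof}
For each individual of $\mI$ or $\mJ$ whose $d$-type differs from $Y$, choose a concept $C$ at which it differs, and form $(C\to Y(C))\sqcap(Y(C)\to C)$. In both interpretations, the conjunction $C_Y$ of these concepts is at least $d$ exactly at the individuals of type $Y$. So $\atleast{j}{R}{C_Y}$ is at least $d$ exactly at the individuals with at least $j$ $(R,d)$-successors of type $Y$. \myend
\end{proof}

\begin{lemma}\label{lem:inv}
Suppose that the nonzero role degrees of $\mI$ and $\mJ$, truncated at $\gamma$, are among $d_1,\dots,d_\ell$. Let $Z_0\subseteq\dots\subseteq Z_\ell\subseteq\Delta^\mI\times\Delta^\mJ$ be such that, for all $(x,x')\in Z_i$:
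\begin{enumerate}[(a)]
\item $\min(d_i,A^\mI(x))=\min(d_i,A^\mJ(x'))$ for every atom $A$;
\item if $i\geq1$ and $R$ is basic, then $Z_i$ contains a bijection between the $(R,d_i)$-successors of $x$ and those of $x'$.
\end{enumerate}
Then individuals related by $Z_i$ have the same $d_i$-type.
\end{lemma}

\begin{proof}
We extend (a) to all concepts of $\mLPp$ by structural induction, for all $i$ simultaneously. The cases of $\sqcap$ and $\to$ hold because the truncations of $\min(p,q)$ and $p\Rightarrow q$ at $d_i$ depend only on the truncations of $p$ and $q$.

Consider $\atleast{j}{R}{C}$ and $e\in(0,d_i]$. Let $h\geq i$ be the largest index with $d_h\geq e$. If $h=0$, there are no $(R,e)$-successors. Otherwise, the $(R,e)$-successors are the $(R,d_h)$-successors. Since $(x,x')\in Z_h$, they are matched bijectively by $Z_h$. By induction, $C$ is at least $e$ at one member of a matched pair iff it is so at the other. In both cases, $\atleast{j}{R}{C}$ is at least $e$ at $x$ iff it is at least $e$ at $x'$. \myend
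\end{proof}

\section{Computing counting schemes}\label{sec:schemes}

This section extracts from $\mI$ the data that every $\gamma$-reduction has to reproduce.

A {\em scheme} consists of disjoint finite non-empty sets $T_0,\dots,T_\ell$, called {\em levels}, whose elements are called types. For $1\leq i\leq\ell$, each type in $T_{i-1}$ has a {\em parent} in $T_i$. The types in $T_0$ and their ancestors are {\em named}. For all types $X,Y$ of the same level and each basic role $R$, the scheme specifies an integer $c(X,R,Y)\geq0$, which is 0 at level~0. We require:
\begin{enumerate}[(S1)]
\item if $X'$ is a child of $X$, then $\sum_{Y'}c(X',R,Y')\leq c(X,R,Y)$, where $Y'$ ranges over the children of $Y$;
\item every type is reached from a named type of its level by steps from $X$ to $Y$ such that $c(X,R,Y)>0$ for some $R$.
\end{enumerate}

A {\em realization up to level $h$} consists of finite sets $W_0\subseteq\dots\subseteq W_h$, maps $\tau_i:W_i\to T_i$ and, for each role name $r$, relations $E_0^r\subseteq\dots\subseteq E_h^r$ with $E_i^r\subseteq W_i\times W_i$. Let $E_i^{r^{-1}}$ be the converse of $E_i^r$. We require:
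\begin{itemize}
\item $\tau_0$ is a bijection, and $\tau_i(w)$ is the parent of $\tau_{i-1}(w)$ for $w\in W_{i-1}$;
\item for $w\in W_i$, $Y\in T_i$ and basic $R$, exactly $c(\tau_i(w),R,Y)$ elements $w'$ with $\tau_i(w')=Y$ satisfy $(w,w')\in E_i^R$.
\end{itemize}
For $h=\ell$, we speak of a {\em realization}, whose {\em size} is $|W_\ell|$. At level $i$, the elements of $W_{i-1}$ and the edges of $E_{i-1}^r$ are {\em old}, and the others are {\em new}. The {\em size vector} is given by $N(X)=|\tau_i^{-1}(X)|$ for $X\in T_i$. It is positive by (S2). A realization is {\em nominal} if $N(X)=1$ for all named $X$. If $I\in\Phi$, counting edges in two ways gives the {\em balance equations}
\begin{equation}\label{eq:balance}
N(X)\,c(X,r,Y)=N(Y)\,c(Y,r^{-1},X).
\end{equation}

The scheme $\mS(\mI)$, which also depends on $\Phi$ and $\gamma$, is defined as follows. The level $T_0$ consists of the $\gamma$-types of the named individuals. For $i\geq1$, $T_i$ consists of the $d_i$-types of the $d_i$-reachable individuals. Types of different levels are regarded as different. The parent of a type in $T_{i-1}$ is its truncation at $d_i$. For $X,Y\in T_i$ with $i\geq1$, $c(X,R,Y)$ is the number of $(R,d_i)$-successors of type $Y$ of an individual of type $X$. This is well defined by Lemma~\ref{lem:count}, and (S1) and (S2) are immediate.

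\begin{lemma}\label{lem:compute}
The scheme $\mS(\mI)$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $Z_{\ell+1}=\Delta^\mI\times\Delta^\mI$. For $i=\ell,\dots,0$, let $Z_i$ be the coarsest equivalence contained in $Z_{i+1}$ that satisfies (a) and (b) of Lemma~\ref{lem:inv}. It is obtained by splitting the classes according to (a) and then, if $i\geq1$, repeatedly according to the numbers of $(R,d_i)$-successors in the current classes. By Lemma~\ref{lem:inv}, individuals related by $Z_i$ have the same $d_i$-type. The converse follows from Lemma~\ref{lem:count} by downward induction on $i$. The rest is graph search and counting. \myend
\end{proof}

The following lemma allows us to work with realizations instead of reductions.

\begin{lemma}\label{lem:real}
Every $\gamma$-reduction $\mJ$ of $\mI$ yields a realization of $\mS(\mI)$ on the $d_\ell$-reachable individuals of $\mJ$, which is nominal if $O\in\Phi$. Conversely, every realization of $\mS(\mI)$, assumed nominal if $O\in\Phi$, yields in polynomial time a $\gamma$-reduction with the domain $W_\ell$.
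\end{lemma}

\begin{proof}
Given $\mJ$, let $W_0$ contain one named individual of each $\gamma$-type. For $i\geq1$, let $W_i$ be the set of $d_i$-reachable individuals, and let $E_i^r$ consist of the pairs in $W_i\times W_i$ whose $r$-degree is at least $d_i$. Let $\tau_i$ assign the $d_i$-types. Applying Lemma~\ref{lem:count} along paths from the named individuals shows that $\tau_i$ maps into $T_i$ and that the successor counts are correct. If $O\in\Phi$, only $a^\mJ$ has the $d_i$-type of $a^\mI$.

Conversely, given a realization, let $a^\mJ$ be the element of $W_0$ that $\tau_0$ maps to the $\gamma$-type of $a^\mI$. For a concept name $A$, put $A^\mJ(w)=\tau_i(w)(A)$, where $i$ is least with $w\in W_i$. Put $r^\mJ(w,w')=d_i$, where $i$ is least with $(w,w')\in E_i^r$, and use 0 if there is no such $i$. Let $Z_i$ consist of the pairs $(x,w)\in\Delta^\mI\times W_i$ such that $x$ has the $d_i$-type $\tau_i(w)$. These relations satisfy the hypotheses of Lemma~\ref{lem:inv}. For nominals, this uses that $a^\mI$ and $a^\mJ$ are the only elements of their types. Since $(a^\mI,a^\mJ)\in Z_0$, $\mJ$ is a $\gamma$-reduction. \myend
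\end{proof}

We denote by $N^\mI$ the size vector of the realization obtained from $\mI$ itself.

\section{Minimizing fuzzy interpretations}\label{sec:alg}

We first settle the three tractable choices of $\Phi$.

\begin{theorem}\label{thm:easy}
If $I\notin\Phi$ or $O\in\Phi$, then a minimal $\gamma$-reduction can be computed in polynomial time.
\end{theorem}

\begin{proof}
Suppose $I\notin\Phi$. Put $N_0=1$ on $T_0$ and, at the later levels,
\[
N_0(Y)=\max\Big\{\sum_{Y'\text{ child of }Y}N_0(Y'),\ \max_{X,r}c(X,r,Y)\Big\}.
\]
By induction, the size vector of any realization is at least $N_0$. The vector $N_0$ can be realized level by level. By (S1), no old element has too many successors of type $Y$. Since $c(X,r,Y)\leq N_0(Y)$ and predecessors are not counted, the missing successors can be chosen arbitrarily. If $O\in\Phi$, this realization is nominal because $N_0\leq N^\mI$.

Suppose $\Phi=\{I,O,Q\}$. The size vector of a nominal realization is 1 on the named types, so it equals $N^\mI$ by~\eqref{eq:balance} and (S2). Hence, the realization obtained from $\mI$ is a smallest nominal one.

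In both cases, Lemmas~\ref{lem:compute} and~\ref{lem:real} complete the proof. \myend
\end{proof}

From now on, $\Phi=\{I,Q\}$. Suppose that a realization up to level $i-1$ is to be extended to level $i$, with given sizes that satisfy~\eqref{eq:balance} and leave room for the old elements. After the new elements are added, each triple $(X,r,Y)$ poses an independent instance of the following problem.

We are given non-empty finite sets $P$ and $P'$, integers $c,c'\geq0$ with $c|P|=c'|P'|$, and $E\subseteq P\times P'$ with out-degrees at most $c$ and in-degrees at most $c'$. A {\em completion} is a relation between $E$ and $P\times P'$ with all out-degrees $c$ and all in-degrees $c'$. In the application, $P$ and $P'$ consist of the elements of types $X$ and $Y$, treated as two copies if $X=Y$. The relation $E$ consists of the old $r$-edges, and the degree bounds hold by (S1).

This is a flow problem. Join a source to each $x\in P$ with capacity $c-\deg x$, join each $y\in P'$ to a sink with capacity $c'-\deg y$, and give each pair outside $E$ capacity~1. By integrality of flows, a completion exists iff there is a flow of value $c|P|-|E|$.

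A {\em component} of $T_i$ is a connected component of the graph that joins $X$ and $Y$ when some $c(X,R,Y)$ is positive. On a component $K$ of $\mS(\mI)$, the positive integer solutions of~\eqref{eq:balance} are the multiples of one vector $v_K$. It is obtained by dividing the restriction of $N^\mI$ to $K$ by the greatest common divisor of its entries. Algorithm~\ref{alg} always takes the least multiple that works. For the interpretation of Section~\ref{sec:example}, it uses two elements at level~1 and eight at level~2.

\begin{algorithm}
\caption{GreedyReduction\label{alg}}
\Input{a finite fuzzy interpretation $\mI$ and $\gamma\in(0,1]$.}
\Output{a $\gamma$-reduction of $\mI$ for $\Phi=\{I,Q\}$.}
\BlankLine
compute $\mS(\mI)$ and create one element for each type in $T_0$\;
\For{$i:=1$ \KwTo $\ell$}{
  \ForEach{component $K$ of $T_i$}{
    using maximum flows, find the least $t\geq1$ such that the current realization extends to $K$ with the sizes $t\cdot v_K$\;
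    perform this extension\;
  }
}
\Return the $\gamma$-reduction given by Lemma~\ref{lem:real}\;
\end{algorithm}

To analyze the algorithm, we need sufficient conditions for a completion to exist.

\begin{lemma}\label{lem:complete}
A completion exists if $c=1$, or $c=|P'|$, or at least $c'$ elements of $P$ have out-degree 0 in $E$.
\end{lemma}

\begin{proof}
If $c=1$, the number of elements of $P$ without an edge equals the total spare capacity of $P'$, so we can distribute them. If $c=|P'|$, take $P\times P'$.

Consider the third case and a cut of the network. Let $S$ be the part of $P$ on the source side and $S'$ the part of $P'$ on the sink side. Let $e$ be the number of edges of $E$ from $P\setminus S$ to $P'\setminus S'$. The cut has capacity $2c|P|-c|S|-c'|S'|+|S||S'|-|E|-e$. By the max-flow min-cut theorem, it suffices to show that
\[
c|P|-e\ \geq\ c|S|+c'|S'|-|S||S'|.
\]
If $|S|\geq c'$, the right side is at most $c|S|$, while $e\leq c|P\setminus S|$. The case $|S'|\geq c$ is symmetric. Otherwise, the right side equals $cc'-(c'-|S|)(c-|S'|)\leq cc'$, while $e\leq|E|\leq c(|P|-c')$. \myend
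\end{proof}

A vector $N$ of positive integers on the types of a scheme is {\em admissible} if it is 1 on $T_0$, satisfies~\eqref{eq:balance}, and satisfies
\[
N(Y)\geq\sum_{Y'\text{ child of }Y}N(Y')\qquad\text{and}\qquad N(Y)\geq c(X,R,Y)
\]
for all $X$, $R$ and $Y$. Size vectors of realizations are admissible. The converse fails, as Section~\ref{sec:example} shows, but it holds after level $i$ is scaled by $i$.

\begin{lemma}\label{lem:scale}
Let $N$ be admissible for a scheme. A realization up to level 0 extends to level 1 with the sizes $N$. For $i\geq2$, a realization up to level $i-1$ whose sizes on $T_{i-1}$ are at most $(i-1)N$ extends to level $i$ with the sizes $iN$.
\end{lemma}

\begin{proof}
For $i=1$, there are no old edges. For $i\geq2$, a type $X\in T_i$ has at most $(i-1)N(X)$ old elements, and hence at least $N(X)$ new ones. In both cases, at least $N(X)\geq c(Y,r^{-1},X)$ elements of type $X$ have no old edge. So Lemma~\ref{lem:complete} applies to every triple $(X,r,Y)$. \myend
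\end{proof}

\begin{theorem}\label{thm:greedy}
For $\Phi=\{I,Q\}$, Algorithm~\ref{alg} runs in polynomial time and returns a $\gamma$-reduction whose size is at most $\ell$ times the minimum. In particular, the result is minimal if $\ell=1$.
\end{theorem}

\begin{proof}
Let $N$ be admissible. On each component $K$, the vector $iN$ is a multiple of $v_K$. By Lemma~\ref{lem:scale} and induction on $i\geq1$, the sizes chosen on $T_i$ are at most $iN$. Taking $N=N^\mI$ shows that $t$ and the number of elements never exceed $\ell n$, so the running time is polynomial. Taking the size vector of a smallest realization gives the ratio, by Lemma~\ref{lem:real}. \myend
\end{proof}

An exact algorithm has to try different sizes at the early levels. The next lemma shows that it need not try different edges.

\begin{lemma}\label{lem:indep}
Whether a realization up to level $i-1$ extends to level $i$ with given sizes depends only on its sizes on $T_{i-1}$.
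\end{lemma}

\begin{proof}
Take two realizations with the same sizes on $T_{i-1}$, and suppose that the first has an extension. Fix $(X,r,Y)$ at level $i$. Split the elements of type $X$ into cells: one for each child of $X$, and one for the new elements, if there are any. Do the same for $Y$. Between a cell $D$ of $X$ and a cell $D'$ of $Y$, the old $r$-edges have constant out-degree and constant in-degree, both determined by the scheme. The pairs that are not old edges, which we call free, therefore also have constant degrees, and these are the same in both realizations.

Let $\varphi(D,D')\in[0,1]$ be the fraction of the free pairs in $D\times D'$ that become edges in the extension of the first realization, or 0 if there are no free pairs. In the network of the second realization, send $\varphi(D,D')$ through every free pair of $D\times D'$. An element of $D$ then sends the average number of edges that were added at an element of $D$ in the first extension. This is exactly its missing out-degree. The same holds for the elements of $D'$ and their in-degrees. So the flow has the required value, and a completion exists. \myend
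\end{proof}

\begin{theorem}\label{thm:exact}
For $\Phi=\{I,Q\}$, a minimal $\gamma$-reduction can be computed in time $n^{2k}$ times a polynomial in the input length.
\end{theorem}

\begin{proof}
A smallest realization has size at most $n$. Each level has at most $k$ named types. By~\eqref{eq:balance} and (S2), their sizes determine the other sizes of that level. So there are at most $n^k$ candidate vectors on $T_i$ with sum at most $n$. For $i=1,\dots,\ell$, store one realization up to level $i$ for each candidate that has one. By Lemma~\ref{lem:indep}, all these candidates are found by trying to extend each realization stored for level $i-1$ to each candidate on $T_i$. Finally, apply Lemma~\ref{lem:real} to a smallest realization stored for level $\ell$. \myend
\end{proof}

\section{Hardness results}\label{sec:hard}

In this section, $\Phi=\{I,Q\}$, $\gamma=1$, and $r$ is the only role name. The {\em decision version} of minimization asks whether $\mI$ has a reduction of at most a given size. It is in NP, since one can guess a realization of size at most $n$.

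We will construct schemes, and the following lemma will turn them into interpretations.

\begin{lemma}\label{lem:encode}
Let $\mS$ be a scheme in which distinct types of $T_0$ have distinct parents and each level $i\geq1$ has a positive number $c(X,r,Y)$. Given $\mS$ and an admissible vector $N$ in unary, one can construct in polynomial time an interpretation $\mI$ with values in $\{0,\frac1\ell,\dots,1\}$ such that $\mS(\mI)$ is isomorphic to $\mS$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:scale}, construct a realization with the sizes $iN$ on $T_i$, for $i\geq1$. Each of these levels has new edges. Put $d_i=(\ell+1-i)/\ell$ for $1\leq i\leq\ell+1$. Let $\mI$ have the domain $W_\ell$, one name for each element of $W_0$, and the role degrees defined in the proof of Lemma~\ref{lem:real}. For each $X\in T_j$ with $j\geq1$, use a concept name $A_X$ with the value $d_j$ on $\tau_j^{-1}(X)$ and $d_{j+1}$ elsewhere.

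Let $Z_i$ relate the elements of $W_i$ that have the same image under $\tau_i$. At two related elements, $A_X$ has equal values if $j\geq i$, and values at least $d_i$ if $j<i$. By Lemma~\ref{lem:inv}, related elements have the same $d_i$-type. For $i\geq1$, unrelated elements of $W_i$ have different $d_i$-types, because of the names $A_X$ with $X\in T_i$. For $i=0$, this holds because their images under $\tau_1$ differ. Finally, for $i\geq1$, the $d_i$-reachable elements lie in $W_i$ and, by (S2), represent all of $T_i$. \myend
\end{proof}

A type $X$ has {\em loop degree} $\kappa(X)$ if $c(X,r,X)=c(X,r^{-1},X)=\kappa(X)$. Both reductions rest on the following quantitative form of the obstruction from Section~\ref{sec:example}.

\begin{lemma}\label{lem:loop}
Suppose that $X$ has loop degree $\kappa$ and each child $X'$ of $X$ has loop degree $\kappa(X')$. In any realization, the number $z$ of new elements of type $X$ satisfies
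\[
z(\kappa-z)\leq\sum_{X'\text{ child of }X}(\kappa-\kappa(X'))\,N(X').
\]
\end{lemma}

\begin{proof}
Each new element of type $X$ has at least $\kappa-z$ old successors of type $X$. Each element of a child $X'$ has at most $\kappa-\kappa(X')$ new predecessors of type $X$. \myend
\end{proof}

\subsection{The approximation threshold}

We reduce from a gap version of exact cover.

\begin{lemma}\label{lem:cover}
For every integer $\Lambda\geq1$, there is an integer $w$ for which it is NP-hard to distinguish the following cases, given a finite set $\Xi$ and a non-empty family $\mF$ of non-empty subsets of $\Xi$ of size at most $w$.
\begin{description}
\item[Yes:] some $x\in\{0,1\}^\Xi$ satisfies $\sum_{\xi\in F}x_\xi=1$ for all $F\in\mF$.
\item[No:] there are no $y\in\{1,\dots,\Lambda\}$ and $x\in\mathbb{Z}_{\geq0}^\Xi$ with $\sum_{\xi\in F}x_\xi=y$ for all $F\in\mF$.
\end{description}
\end{lemma}

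\begin{proof}
An instance of Label Cover is a bipartite graph with a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge $(u,v)$. A labeling of the vertices by $\Sigma$ satisfies this edge if $\pi_{uv}$ sends the label of $u$ to that of $v$. For every $\delta>0$, there is a finite $\Sigma$, with $|\Sigma|\geq2$, for which it is NP-hard to distinguish instances where all edges can be satisfied from those where every labeling satisfies less than a fraction $\delta$ of the edges~\cite{ALMSS,Raz}. Take $\delta=1/\Lambda$ and $w=2|\Sigma|$.

Let $\Xi$ consist of the pairs of a vertex and a label. Let $\mF$ contain $\{v\}\times\Sigma$ for each vertex $v$ and, for each edge $(u,v)$ and label $\sigma$, the set
\[
\{(u,\rho)\mid\pi_{uv}(\rho)=\sigma\}\cup\{(v,\rho)\mid\rho\neq\sigma\}.
\]
A labeling that satisfies all edges gives the Yes case. Conversely, suppose that $x$ and $y$ violate the No case. Then $\sum_{\pi_{uv}(\rho)=\sigma}x_{u,\rho}=x_{v,\sigma}$. Independently give each vertex $v$ the label $\sigma$ with probability $x_{v,\sigma}/y$. Each edge $(u,v)$ is satisfied with probability $\sum_\sigma x_{v,\sigma}^2/y^2\geq1/y\geq\delta$, so some labeling satisfies at least a fraction $\delta$ of the edges. \myend
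\end{proof}

Fix $\ell\geq2$ and $\varepsilon\in(0,1)$. Let $\Lambda=\ell2^\ell$, and take an instance $(\Xi,\mF)$ of Lemma~\ref{lem:cover}. Put
\begin{gather*}
m=|\Xi|+|\mF|+1,\qquad M=10\,mw\Lambda^2\lceil1/\varepsilon\rceil,\\
g_i=2^{\ell-i},\qquad b_i=M-g_i,\qquad \Omega=(w+1)!\,M\,b_2\cdots b_\ell.
\end{gather*}

We build a scheme from {\em units}. A unit of level $i$ is a component of $T_i$ that consists of a {\em hub} $H$ and some {\em satellites}. The hub has loop degree $3\Omega^{i-1}$. Each satellite $Y$ has a loop degree and a rational {\em weight} $s(Y)$, and
\[
c(H,r,Y)=1,\qquad c(Y,r^{-1},H)=\Omega^i/s(Y).
\]
All other numbers are 0. Every unit has a satellite $J$ of weight~1, and we call $t=N(J)$ the {\em value} of the unit. The balance equations say that $N(H)=\Omega^it$ and $N(Y)=s(Y)\,t$.

In a unit of level~1, $J$ has loop degree $b_1$, and the hub has one child in $T_0$. A unit of level $i\geq2$ has $|\Xi|+1$ subunits of its own at level $i-1$: one for each $\xi\in\Xi$, and one called the {\em anchor}. Its satellites are listed below. Each of their children is a {\em port}, that is, a fresh childless satellite added to the indicated subunit.
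\begin{center}
\begin{tabular}{|l|c|c||l|c|c|}
\hline
satellite & weight & loop degree & one child in & weight & loop degree\\
\hline\hline
$J$ & $1$ & $b_i$ & the anchor & $b_i/(M-1)$ & $b_i-g_i+1$\\
\hline
$V_\xi$, $\xi\in\Xi$ & $1$ & $0$ & subunit $\xi$ & $1$ & $0$\\
\hline
$U_F$, $F\in\mF$ & $|F|+1$ & $b_1$ & each subunit $\xi\in F$ & $1$ & $b_1$\\
 & & & the anchor & $M/(M-1)$ & $b_1$\\
\hline
\end{tabular}
\end{center}
All types of the subunits other than ports are children of the hub. The whole scheme consists of one unit of level $\ell$ and its descendants.

The intention is that a unit of level $i$ can have a value close to $M$ in the Yes case, but needs a value of about $iM$ in the No case. The anchor and $J$ exclude the values that lie well between $(i-1)M$ and $iM$. A value close to $(i-1)M$ forces the types $U_F$ to be filled exactly by their children, which solves the covering instance.

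Let us check that this is a scheme. A unit has at most $2m$ satellites, their weights lie in $[1/2,w+1]$, and all numbers $\Omega^i/s(Y)$ are integers. All hubs are named, which gives (S2). For (S1) at level $i\geq2$, note that old edges occur in only three places.
\begin{itemize}
\item {\em Within a satellite.} Ports have no edges to one another, and their loop degrees do not exceed that of their parent.
\item {\em From the hub to a satellite $Y$.} An old hub has at most one port among the children of $Y$. The in-degree of that port from the old hub is at most $2\Omega^{i-1}\leq\Omega^i/s(Y)$.
\item {\em Within the hub.} The total in-degrees and out-degrees in a subunit are at most $\max(3\Omega^{i-2}+2m,\,2\Omega^{i-1}+M)\leq3\Omega^{i-1}$.
\end{itemize}

For $x\in\{0,1\}^\Xi$, define a vector $N_x$, equal to 1 on $T_0$, by assigning values to the units. The unit of level $\ell$ gets $M-1$. A unit with the value $M-y$ gives $M-1$ to its anchor and $M-(1+x_\xi)y$ to its subunit $\xi$. Thus, every unit of level $i$ has a value $M-y$ with $1\leq y\leq g_i$.

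\begin{lemma}\label{lem:yes}
If $\sum_{\xi\in F}x_\xi\geq1$ for all $F\in\mF$, then $N_x$ is admissible. If all these sums equal 1, then $N_x$ is the size vector of a realization.
\end{lemma}

\begin{proof}
The vector is integral, as anchors have the value $M-1$, and it satisfies~\eqref{eq:balance}. The bounds $c(X,R,Y)\leq N_x(Y)$ follow from the definitions, since values at level $i$ are at least $b_i\geq b_1$. It remains to check that there is room for the old elements. This is clear at level~1. In a unit of level $i\geq2$ with the value $M-y$, the numbers of new elements of $J$, $V_\xi$ and $U_F$ are
\[
g_i-y,\qquad x_\xi y\qquad\text{and}\qquad y\Big(\sum_{\xi\in F}x_\xi-1\Big),
\]
which are nonnegative. There are at most $m$ subunits, each with at most $M(\Omega^{i-1}+2m(w+1))\leq2M\Omega^{i-1}$ elements. So the hub has at least $M\Omega^{i-1}(\Omega/2-2m)\geq3\Omega^{i-1}$ new elements. Hence, $N_x$ is admissible.

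Now let all the sums equal 1. Level~1 is realized by Lemma~\ref{lem:scale}. At a level $i\geq2$, Lemma~\ref{lem:complete} completes the edges from a hub to a satellite, since $c=1$. It also completes the edges within a hub or a port, since these have enough new elements. No edges are needed within $V_\xi$. The type $U_F$ has no new elements, and its old edges already have the required degrees.

The type $J$ has $b_i$ old elements and $z=g_i-y\leq g_i-1$ new ones. Join every new element to every old one in both directions. The pairs of old elements that are not edges form a $(g_i-1)$-regular bipartite graph, which splits into perfect matchings by K\H{o}nig's theorem. Adding $g_i-1-z$ of these matchings makes all degrees equal to $b_i$. \myend
\end{proof}

\begin{lemma}\label{lem:no}
In the No case, every realization gives every unit of level $i$ a value of at least $iM-\Lambda$.
\end{lemma}

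\begin{proof}
For $i=1$, the loop degree of $J$ forces a value of at least $b_1\geq M-\Lambda$. Let $i\geq2$, assume the claim for level $i-1$, and write $g=g_i$ and $b=b_i$. Suppose that a unit of level $i$ has a value $t<iM-\Lambda$. As $\Lambda\geq2ig$, we have $t<ib-ig$.

The anchor has a port of weight $M/(M-1)$, so its value is $(M-1)\mu$ for an integer $\mu$. By induction, $(M-1)\mu\geq(i-1)M-\Lambda>(i-2)(M-1)$, and hence $\mu\geq i-1$. The type $J$ has $b\mu$ old elements, and $b\mu\leq t<ib$. Therefore, $\mu=i-1$.

The number $z=t-b\mu$ of new elements of $J$ satisfies $0\leq z<b-g\mu$. By Lemma~\ref{lem:loop}, $z(b-z)\leq(g-1)b\mu$. If $z\geq g\mu$, then concavity and $b>g^2\mu$ give
\[
z(b-z)\geq g\mu(b-g\mu)>(g-1)b\mu,
\]
which is impossible. Hence, the integer $y=g\mu-z=M\mu-t$ lies in $\{1,\dots,\Lambda\}$.

Let $t_\xi$ be the value of the subunit $\xi$, and put $x_\xi=t-t_\xi$. This is the number of new elements of $V_\xi$, so $x_\xi\geq0$. By induction, $t_\xi\geq M\mu-\Lambda$, so $x_\xi\leq\Lambda$. The number of new elements of $U_F$ is
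\[
z_F=(|F|+1)t-\sum_{\xi\in F}t_\xi-M\mu=\sum_{\xi\in F}x_\xi-y.
\]
Thus, $0\leq z_F\leq w\Lambda<b_1$. Lemma~\ref{lem:loop} gives $z_F(b_1-z_F)\leq0$, so $z_F=0$ for every $F$. This contradicts the No case. \myend
\end{proof}

We can now show that the ratio of Algorithm~\ref{alg} is optimal.

\begin{theorem}\label{thm:gap}
Let $\Phi=\{I,Q\}$, and fix $\ell\geq2$ and $\varepsilon\in(0,1)$. Consider interpretations with one role name and values in $\{0,\frac1\ell,\dots,1\}$, where the concept names and individual names are part of the input. It is NP-hard to approximate the size of a minimal $1$-reduction within the factor $\ell-\varepsilon$. In particular, the decision version is NP-complete for the values $\{0,\frac12,1\}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:yes}, $N_x$ is admissible for $x=(1,\dots,1)$. For fixed $\ell$ and $\varepsilon$, the number of types and the entries of this vector are polynomial in $m$. So Lemma~\ref{lem:encode} produces, in polynomial time, an interpretation with the constructed scheme. By Lemma~\ref{lem:real}, its minimal reductions have the size of a smallest realization.

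Let $\lambda$ be $\Omega^\ell$ plus the total weight of the satellites of level $\ell$. A realization has size $\lambda t$, where $t$ is the value of the unit of level $\ell$. In the Yes case, the minimum is at most $\lambda(M-1)$, by Lemma~\ref{lem:yes}. In the No case, it is at least $\lambda(\ell M-\Lambda)>(\ell-\varepsilon)\lambda M$, by Lemma~\ref{lem:no}. \myend
\end{proof}

\subsection{The number of individual names}

Deciding whether a graph with $\nu$ vertices has a clique of size $p$ is W[1]-hard with the parameter $p$~\cite{DF}. Under ETH, it cannot be done in time $f(p)\nu^{o(p)}$ for any computable $f$~\cite{CHKX}. We transfer these bounds by using the quadratic term in Lemma~\ref{lem:loop}.

\begin{theorem}\label{thm:clique}
Let $\Phi=\{I,Q\}$ and $\gamma=1$. For interpretations with one role name, values in $\{0,\frac12,1\}$ and arbitrarily many concept names, the decision version is W[1]-hard with the parameter $k=|\IN|$. Under ETH, it cannot be solved in time $f(k)\|\mI\|^{o(k)}$ for any computable $f$, where $\|\mI\|$ is the input length.
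\end{theorem}

\begin{proof}
Let $G$ be a simple graph on $\{1,\dots,\nu\}$, with $\nu\geq2$. For $1\leq j\leq p$, take integer variables $\eta_j,\theta_j\in[0,2\nu^2]$, and abbreviate $u_j=\eta_j+\theta_j-\nu^2$ and $v_j=\nu^2-\eta_j$. Consider the constraints
\begin{gather}
v_j\leq u_j^2,\label{eq:square}\\
1\leq u_j\leq\nu,\qquad (v_i-2au_i+a^2)+(v_j-2bu_j+b^2)\geq1.\label{eq:linear}
\end{gather}
The last one is imposed for all $i<j$ and all ordered pairs $(a,b)$ of equal or non-adjacent vertices. These constraints imply $(u_i-a)^2+(u_j-b)^2\geq1$, so every solution gives a clique. Conversely, for any vertices $u_1,\dots,u_p$, the {\em standard values} $\eta_j=\nu^2-u_j^2$ and $\theta_j=u_j+u_j^2$ give equality in~\eqref{eq:square}. They satisfy~\eqref{eq:linear} if these vertices form a clique of size $p$.

For each of the $2p$ variables $\xi$, add a variable $\bar\xi$, intended to equal $2\nu^2-\xi$. Put $B=3\nu^2$. Using the complements to remove negative coefficients, rewrite each inequality in~\eqref{eq:linear} as
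\begin{equation}\label{eq:positive}
\textstyle\sum_\xi\alpha_\xi(B+\xi)\leq\beta,
\end{equation}
where the sum is non-empty and the $\alpha_\xi$ are positive integers. Each inequality on its own is satisfied by some standard values, so $\beta\geq B\sum_\xi\alpha_\xi$.

We define a scheme with $\ell=2$. For each of the $4p$ variables $\xi$, level~1 has a type $H_\xi$ with one child in $T_0$. We interpret $\xi$ as $N(H_\xi)-B$. A {\em port of $\xi$} with weight $\alpha$ is now a fresh type $X\in T_1$ with $c(H_\xi,r,X)=\alpha$ and $c(X,r^{-1},H_\xi)=1$, so that $N(X)=\alpha(B+\xi)$. Apart from these numbers and the loop degrees given below, all numbers at level~1 are 0.

Each type $Y$ of level~2 has a {\em base size} $s(Y)$. At this level, $c(X,R,Y)=s(Y)$, except where a loop degree is specified. The types are:
\begin{enumerate}[(i)]
\item a childless type of base size 1, and a type of base size $20p\nu^2$ whose children are all the $H_\xi$;
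\item for each inequality~\eqref{eq:positive}, a type of base size $\beta$ whose children are ports of its variables, with the weights $\alpha_\xi$;
\item for each pair $\xi,\bar\xi$, a type of base size $2B+2\nu^2$ and loop degree $B$, whose children are ports of $\xi$ and $\bar\xi$ with weight 1 and loop degree $B$;
\item for each $j$, a type of base size $2B+\nu^2+2\nu$ and loop degree $4\nu$, whose children are ports of $\eta_j$ and $\theta_j$ with weight 1 and loop degrees $4\nu-1$ and $4\nu$, respectively.
\end{enumerate}
Using $\beta\geq B\sum_\xi\alpha_\xi$ and $B\geq4\nu$, one sees that (S1) and (S2) hold, and that the base sizes together with $N(H_\xi)=B$ define an admissible vector. Lemma~\ref{lem:encode} gives, in polynomial time, an interpretation with this scheme and $k=4p$ names.

By~\eqref{eq:balance} and the type of base size 1, the sizes at level~2 of any realization are an integer multiple of $s$. We claim that $s$ itself is attained iff $G$ has a clique of size $p$.

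Suppose that $s$ is attained. The ports in (iii) force $\xi,\bar\xi\geq0$. Their parent has $z=2\nu^2-\xi-\bar\xi<B$ new elements, and Lemma~\ref{lem:loop} gives $z=0$. The types in (ii) give~\eqref{eq:positive}, and hence~\eqref{eq:linear}. A type in (iv) has $2\nu-u_j$ new elements. So Lemma~\ref{lem:loop} gives $4\nu^2-u_j^2\leq B+\eta_j$, which is~\eqref{eq:square}. Hence, there is a clique.

Conversely, take the standard values for a clique and their complements. Together with $s$, they define an admissible vector, so level~1 can be realized. At level~2, the second case of Lemma~\ref{lem:complete} handles all edges except those within the types in (iii) and (iv). The types in (iii) need no further edges. A type in (iv) has $z=2\nu-u_j$ new elements, and its port of $\eta_j$ has exactly $z(4\nu-z)$ elements. Make all $z^2$ pairs of new elements edges. Split that port into $z$ groups of size $4\nu-z$, and join each new element to its own group in both directions. All degrees become $4\nu$.

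This proves the claim. By Lemma~\ref{lem:real}, the interpretation has a reduction of size at most $\sum_Ys(Y)$ iff $G$ has a clique of size $p$. Since $k=4p$, both assertions follow. \myend
\end{proof}

\section{Related work}\label{sec:related}

The closest work is~\cite{Ng25}, from which we take the problem and the strategy of growing a reduction through decreasing degrees. The types of $\mS(\mI)$ play the role of the blocks of its compact fuzzy partition. Earlier minimization results use quotients, in logics with the universal role~\cite{NN19} or the Baaz projection~\cite{Ng24}. More recently, Nguyen~\cite{Ng26} treated fuzzy Kripke models over linear residuated lattices, including the product and \L{}ukasiewicz structures. Das et al.~\cite{DRM} studied minimal quotients of models over finite Heyting algebras. As far as we know, none of these minimization results covers number restrictions. Fuzzy bisimulations for number restrictions were defined in~\cite{FSS20}, but the quotient construction of that work does not include this feature.

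For crisp description logics with qualified number restrictions, Divroodi and Nguyen~\cite{DN15} minimize within a larger class of structures, whose edges carry multiplicities. We require an ordinary interpretation as the output. Balance equations are familiar from graph coverings~\cite{Leighton} and finite model reasoning~\cite{LST}. Reconstructing a crisp structure from its successor counts is studied as the inversion problem for two-variable logic with counting~\cite{Otto,KSS}. The case $\ell=1$ of Theorem~\ref{thm:greedy} is close to these results. Our contribution concerns the interaction of several levels.

Lemma~\ref{lem:complete} is a bipartite relative of the results on small regular supergraphs~\cite{AEH,BTL}. The proof of Lemma~\ref{lem:indep} uses the known technique of averaging a linear program over an equitable partition (see~\cite{GKMS}). Encoding Label Cover by linear equations, as in Lemma~\ref{lem:cover}, goes back to~\cite{ABSS}.

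\section{Discussion and conclusions}\label{sec:conc}

We have classified the minimization problem for the four logics obtained by adding qualified number restrictions to those of~\cite{Ng25}. Three of them admit polynomial-time minimization. For the fourth, with inverse roles and without nominals, the best polynomial-time approximation ratio for $\ell$ nonzero role degrees is exactly $\ell$, unless $\mathrm{P}=\mathrm{NP}$. Under the same assumption, no constant ratio is possible when $\ell$ is unrestricted.

The hardness requires counting, inverse roles, at least two nonzero role degrees, and an unbounded number of individual names. If any one of these is removed, the problem becomes polynomial, by~\cite{Ng25} and Theorems~\ref{thm:easy}, \ref{thm:greedy} and~\ref{thm:exact}, respectively. In particular, pointed fuzzy Kripke models, which have a single name, can be minimized in polynomial time for graded G\"odel modal logic with converse and truth constants.

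Our results assume that the restrictions $\atleast{j}{R}{C}$ are available for all $j$. We have not treated logics that count only up to a fixed bound, or that have only unqualified number restrictions. There, a reduction need not satisfy the balance equations, and a different analysis is required.

\end{document}
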